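\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\goes}{\rightsquigarrow}

\begin{document}

\title{\textbf{Global Exact Controllability to Steady States of a Chemotaxis System of Parabolic-Elliptic Type by Finitely Many Localized Actuators}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the parabolic-elliptic Keller-Segel system in a smooth bounded domain of $\R^N$, with no sign constraint on the state. In any nonempty open subset we construct finitely many smooth actuators, whose number depends only on $N$. Smooth scalar amplitudes for these actuators steer every bounded initial density exactly to zero, or to any other constant, in any positive time. Data that would otherwise blow up are included. The same actuators give global approximate controllability in $L^q$, $q<\infty$. Four more, adapted to the target, give exact controllability to any given smooth steady state. For $N\ge2$ the linearization at zero is not null controllable by any finite number of actuators, so the effect is due to the chemotactic drift.
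\end{abstract}

\section{Introduction and main result}

This paper deals with a chemotaxis system driven by finitely many scalar inputs:
\begin{equation}\label{e}
\begin{cases}
\partial_tu=\nabla\cdot(\nabla u-\chi u\nabla v)+\sum_{i=1}^mh_i(t)b_i(x)&\text{in }\Omega\times(0,T),\\
0=\Delta v-\gamma v+\delta u&\text{in }\Omega\times(0,T),\\
\partial_\nu u=\partial_\nu v=0&\text{on }\partial\Omega\times(0,T),\\
u(\cdot,0)=u_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $\chi,\gamma,\delta$ are positive constants and $\nu$ is the outward normal. The \emph{actuators} $b_i$ are fixed functions supported in an open set $\omega\subset\Omega$. Only their amplitudes $h=(h_1,\dots,h_m)$ are at our disposal.

\medskip

For $h=0$, system \eqref{e} is the model of Keller and Segel \cite{KS} for cells of density $u$ attracted by a rapidly diffusing signal $v$ that they emit themselves. When $N\ge2$, aggregation can lead to blow-up in finite time \cite{JL,Nagai}.

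\medskip

Guo and Zhang \cite{GZ} considered this system with an arbitrary bounded force $\mathbf 1_\omega f(x,t)$ as the control. They proved null controllability when $\|u_0\|_{L^\infty}\le e^{-c(1+T+1/T)}$, and pointed to blow-up as the reason for seeking only a local result. Local results for related chemotaxis systems are given in \cite{GZ2,CG,Bapu}. Tao and Yang \cite{TY} recently obtained global controllability to positive trajectories, with nonnegative states, for a chemotaxis-fluid system with signal consumption. Their boundary controls act on every component, including the fluid velocity. When $N\ge2$, the controls in all these works take values in an infinite-dimensional space.

\medskip

Control by finitely many fixed forces goes back, in fluid mechanics, to Agrachev and Sarychev \cite{AS}. Agrachev \cite{Ag} asked whether the forces can also be localized in space; see \cite{NR,NS} for approximate controllability results in this direction. Exact controllability meets an additional obstacle. If $N\ge2$, the heat equation, which is the linearization of \eqref{e} at zero, is not null controllable by any finite family of actuators (Proposition \ref{muntz}). A nonlinearity can sometimes restore infinitely many missing directions, as Beauchard and Marbach \cite{BM} showed for an equation on an interval.

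\medskip

We prove that the chemotactic drift overcomes both this obstacle and blow-up. A large multiple of an actuator creates a strong drift at once, through the elliptic equation. In the spirit of \cite{AS,Ner}, we use such drifts to bring the state near the target. There we use very small drifts, which let a fixed actuator imitate its own derivatives of high order, much as the scanning sensor of \cite{Kh} replaces many fixed ones. These small drifts form a reference trajectory in the sense of Coron's return method \cite{Coron}, and an iteration of Lebeau-Robbiano type \cite{LR} concludes. The main difficulty in both parts is that the drift is nonlocal. We handle it by finding a class of densities that emit no signal outside a small ball and that is stable under the operations we need.

\medskip

In what follows, $\Omega\subset\R^N$ ($N\ge1$) is bounded, connected and smooth, $\omega$ is any nonempty open subset, and $Q=\Omega\times(0,T)$. We write $|\cdot|_q$ for the norm of $L^q(\Omega)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ product or the associated duality. The constant $C$ may change from line to line.

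\begin{definition}\label{def}
A pair $(u,v)$ is a \emph{solution of \eqref{e} on $[0,T]$} if
\[
u\in L^\infty(Q)\cap L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)^*),\qquad u(0)=u_0,
\]
and, for almost every $t$, $v(t)$ solves the elliptic Neumann problem in \eqref{e} and
\[
\langle\partial_tu,\varphi\rangle+\langle\nabla u-\chi u\nabla v,\nabla\varphi\rangle=\sum_ih_i\langle b_i,\varphi\rangle\quad\text{for all }\varphi\in H^1(\Omega).
\]
\end{definition}

Such solutions are unique, by the usual energy estimate. Our main result is the following.

\begin{theorem}\label{main}
There are an integer $m$, depending only on $N$, and functions $b_1,\dots,b_m\in C_c^\infty(\omega)$, depending only on $\Omega,\omega,\gamma$, with the following properties. Let $T>0$ and $u_0\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(i)] For every $c\in\R$ there is $h\in C_c^\infty((0,T);\R^m)$ such that \eqref{e} has a solution on $[0,T]$ with $u(T)=c$ and $v(T)=\delta c/\gamma$. In particular, \eqref{e} is globally null controllable in any time.
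\item[(ii)] For every $q\in[1,\infty)$, $u_1\in L^q(\Omega)$ and $\varepsilon>0$ there is $h\in C_c^\infty((0,T);\R^m)$ such that \eqref{e} has a solution on $[0,T]$ with $|u(T)-u_1|_q<\varepsilon$.
\item[(iii)] Let $(u_*,v_*)$ be any smooth steady state of the uncontrolled system. There are four further actuators in $C_c^\infty(\omega)$, depending on this state but not on $u_0$ or $T$, such that {\rm(i)} holds for the enlarged family with the target $(u_*,v_*)$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in \cite{GZ}, the controlled density is allowed to change sign. The target need not be stable. The actuators are specially constructed, and we do not try to minimize their number or to estimate the cost for large data. The theorem does not cover exact controllability to nonstationary free trajectories.
\end{remark}

Section 2 collects preliminary results, and Section 3 constructs the actuators. Approximate controllability is proved in Section 4. Section 5 treats a linearized equation, and Section 6 completes the proof of Theorem \ref{main}.

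\section{Some preliminary results}

Replacing $(u,v,h)$ by $(\chi\delta u,\chi v,\chi\delta h)$, we assume $\chi=\delta=1$. We fix a finite $q>\max\{N,2\}$; the actuators will not depend on it. Let $P=\gamma-\Delta$, and let $K$ be its inverse under the Neumann condition. By elliptic regularity $K$ maps $W^{j,q}(\Omega)$ to $W^{j+2,q}(\Omega)$, so $|\nabla Ku|_\infty\le C|u|_q$. Put
\[
B(u,y)=-\nabla\cdot(u\nabla Ky),\qquad L_gy=B(g,y)+B(y,g).
\]
System \eqref{e} then reads
\begin{equation}\label{ks}
\partial_tu=\Delta u+B(u,u)+f,\qquad f(t)\in E:=\operatorname{span}\{b_i\}.
\end{equation}
For $0<t\le1$ and $1<q_1\le q_2\le\infty$, $q_1<\infty$, the Neumann heat semigroup satisfies
\begin{equation}\label{heat}
|e^{t\Delta}y|_{q_2}+t^{1/2}|e^{t\Delta}\nabla\cdot F|_{q_2}\le Ct^{-\frac N2(\frac1{q_1}-\frac1{q_2})}\big(|y|_{q_1}+|F|_{q_1}\big);
\end{equation}
see \cite[Lemma 2.1]{Cao}. In particular $|e^{t\Delta}B(u,y)|_q\le Ct^{-1/2}|u|_q|y|_q$.

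The contraction principle therefore gives the following standard facts. For data $(u_0,f)$ in $L^q\times L^1(0,T;L^q)$, equation \eqref{ks} has a unique local mild solution, continuous with values in $L^q$. It continues as long as $|u|_q$ stays bounded, and it is classical for $t>0$ if $f$ is smooth. The data for which it exists on $[0,T]$ form an open set, on which the solution depends continuously on the data. If $u_0$ and $f$ are bounded, then $u\in L^\infty(Q)$ by \eqref{heat} with $(q_1,q_2)=(q,\infty)$, and $(u,Ku)$ is a solution in the sense of Definition \ref{def}.

We also need the equation $\partial_ty=L_gy$ for $g\in C_c^\infty(\Omega)$. Since $\Delta Ky=\gamma Ky-y$,
\begin{equation}\label{split}
L_g=\Lambda_g+R_g,\qquad\Lambda_gy=-\nabla\cdot(y\nabla Kg)+gy,\qquad R_gy=-\nabla g\cdot\nabla Ky-\gamma gKy.
\end{equation}
The smooth field $\nabla Kg$ is tangent to $\partial\Omega$, so its flow $\Phi_t$ preserves $\Omega$. The operator $e^{t\Lambda_g}$ is composition with $\Phi_{-t}$ followed by multiplication by a smooth function, and $R_g$ is bounded on every $W^{j,q}(\Omega)$. Hence $L_g$ generates a strongly continuous group on each of these spaces. By the perturbation series, $e^{tL_g}y$ is supported in $\bigcup_{|s|\le|t|}\Phi_s(\operatorname{supp}y\cup\operatorname{supp}g)$. In particular, the group preserves $C_c^\infty(\Omega)$.

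The next fact is classical (see \cite{AI}). It is not used in the proof of Theorem \ref{main}, but it shows why that proof cannot rest on the linearization at zero.

\begin{proposition}\label{muntz}
Let $N\ge2$, $T>0$ and $b_1,\dots,b_m\in L^2(\Omega)$. Some Neumann eigenfunction cannot be steered to zero at time $T$ by the equation $\partial_ty=\Delta y+\sum h_ib_i$, $\partial_\nu y=0$, with $h\in L^1(0,T;\R^m)$.
\end{proposition}

\begin{proof}
Let $(\varphi_j,\lambda_j)$ be the orthonormal eigenpairs. Suppose that $h^k$ steers $\varphi_k$ to zero, for every $k$. The entire functions $H_k(z)=\int_0^Te^{z(t-T)}h^k(t)\,dt$ are bounded for $\operatorname{Re}z\ge0$. With $\beta_j=(\langle b_i,\varphi_j\rangle)_i\in\R^m$, the number $\beta_j\cdot H_k(\lambda_j)$ equals $0$ if $j\ne k$ and $-e^{-\lambda_jT}$ if $j=k$. So all multiplicities are at most $m$. By Weyl's law, $\sum1/\lambda=\infty$ over the distinct positive eigenvalues.

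Let $(H_k)_{k\in I}$ be a maximal family that is independent over the field of meromorphic functions, and let $M$ be a nonzero maximal minor of it. By Cramer's rule, $MH_j$ is a combination of this family with entire coefficients. Evaluating at $\lambda_j$ and multiplying by $\beta_j$ gives $M(\lambda_j)=0$ for $j\notin I$. Since $M$ is bounded in the right half-plane, this contradicts the Blaschke condition.
\end{proof}

\section{Construction of the actuators}

Assume $0\in\omega$, and let $D_s$ be the open ball of radius $s$ centered at $0$. Fix $\rho>0$ with $\overline{D_{4\rho}}\subset\omega$ and put $D=D_{3\rho}$. Choose $\zeta\in C_c^\infty(D_{4\rho})$ equal to $1$ on $D$, and $\zeta_1\in C_c^\infty(\omega)$ equal to $1$ on $D_{4\rho}$.

The first lemma is a version of a construction of Dixmier and Malliavin \cite{DM}. It allows us to recover a function from two of its convolutions.

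\begin{lemma}\label{param}
Let $R_n(\Delta)=\prod_{i=1}^n(1-i^{-6}\Delta)=\sum_jc_{jn}(-\Delta)^j$. Then $0\le c_{jn}\le C^j(j!)^{-5}$. There are radial functions $p_1,p_2\in C_c^\infty(D_\rho)$, with $0\le p_1\not\equiv0$, such that
\begin{equation}\label{gev}
|\partial^\alpha p_i|_\infty\le C^{|\alpha|+1}(|\alpha|!)^3
\end{equation}
and $R_n(\Delta)p_1+p_2$ converges in distributions to the Dirac mass at $0$.
\end{lemma}

\begin{proof}
The numbers $c_{jn}$ increase with $n$ and are at most $\prod_{l=1}^j\sum_{i\ge l}i^{-6}\le C^j(j!)^{-5}$. Let $G_n$ have Fourier transform $\prod_{i>n}(1+i^{-6}|\xi|^2)^{-1}$. Then $R_n(\Delta)G_0=G_n$, which tends to the Dirac mass. Since $\widehat G_0\le(j!)^6|\xi|^{-2j}$ for every $j$, the function $G_0$ satisfies \eqref{gev}.

Each factor of $\widehat G_0$ is an average of the functions $e^{-t|\xi|^2}$, $t>0$, so $G_0$ is an average of Gaussian heat kernels. Thus $G_0$ is positive and satisfies uniform Cauchy estimates outside any neighborhood of $0$.

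Take a radial cutoff $0\le\zeta_0\in C_c^\infty(D_\rho)$ of Gevrey order $2$, equal to $1$ near $0$, and put $p_1=\zeta_0G_0$. The function $(1-\zeta_0)G_0$ has uniform Gevrey bounds of order $2$, and
\[
((2j+|\alpha|)!)^2\le C^{j+|\alpha|}(j!)^4(|\alpha|!)^2 .
\]
Hence $R_n(\Delta)((1-\zeta_0)G_0)$ converges with all derivatives to a function $p_2$ satisfying \eqref{gev}. The stated convergence follows, and it forces $\operatorname{supp}p_2\subset\operatorname{supp}\zeta_0$.
\end{proof}

We identify a polynomial in $z\in\mathbb C^N$ with the differential operator obtained by putting $z=\nabla$. Thus $P(z)=\gamma-z\cdot z$. Let $\mathbb S=\{k\in\R^N:|k|^2=\gamma\}$, and let $l_j\in\mathbb S$ be $\sqrt\gamma$ times the $j$th coordinate vector. Define
\[
\Theta(z)=P(z)\prod_{j=1}^NP(z+l_j)P(z-l_j),\qquad\Theta_k(z)=(k\cdot z)\,\Theta(z-k)\quad(k\in\mathbb S).
\]

\begin{lemma}\label{ideal}
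There are a finite set $\cK\subset\mathbb S$ containing all $\pm l_j$ and a monic real polynomial $\pi$ in one variable such that $\pi(z_1),\dots,\pi(z_N)$ belong to the ideal of $\R[z]$ generated by $\Theta$ and the $\Theta_k$, $k\in\cK$. The size of $\cK$ and the degree of $\pi$ depend only on $N$.
\end{lemma}

\begin{proof}
By scaling we may assume $\gamma=1$. By the Nullstellensatz, it suffices to show that $\Theta$ and the $\Theta_k$, $k\in\mathbb S$, have finitely many common complex zeros. This is clear for $N=1$.

Let $N\ge2$ and let $z\ne0$ be a common zero. The sphere $\mathbb S$ is a connected analytic manifold on which $k\cdot z\not\equiv0$. So for some $l\in\{0,\pm l_1,\dots,\pm l_N\}$,
\[
0=P(z+l-k)=2k\cdot(z+l)-(z+l)\cdot(z+l)\quad\text{for all }k\in\mathbb S .
\]
Comparing $k$ with $-k$ gives $z=-l$.
\end{proof}

Put $e_k(x)=e^{k\cdot x}$, and for $k\in\cK$ put $g_k=P(\zeta e_k)$ and $L_k=L_{g_k}$. Define the finite sets
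\begin{align*}
\mathcal G&=\{g_k:k\in\cK\}\cup\{p_1\},\\
\mathcal B&=\{\Theta(\nabla)(e_{-k}p_i):k\in\cK\cup\{0\},\ i=1,2\}\cup\{\partial^\alpha p_i:\max_j\alpha_j<\deg\pi,\ i=1,2\}.
\end{align*}
To a smooth steady state $u_*$ of \eqref{ks} with $f=0$ we associate the four functions
\begin{equation}\label{four}
g_*=P(\zeta_1Ku_*),\qquad\Delta g_*,\qquad L_{u_*}g_*,\qquad B(g_*,g_*).
\end{equation}
They lie in $C_c^\infty(\omega)$ because $Kg_*=\zeta_1Ku_*$. For a constant $u_*$ they are multiples of the four functions associated with $u_*=1$.

\medskip
\noindent\textbf{The actuators} are the functions $g$, $\Delta g$, $B(g,g)$ for $g\in\mathcal G$, the elements of $\mathcal B$, and the functions \eqref{four} for $u_*=1$. For part (iii) of Theorem \ref{main} we add the functions \eqref{four} for the given $u_*$. All belong to $C_c^\infty(\omega)$, and their number depends only on $N$.
\medskip

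The reason for these choices is as follows. If $\xi=P\psi$ with $\psi\in C_c^\infty(D)$, then $K\xi=\psi$ vanishes outside $D$, while $g_k$ vanishes in $D$. The nonlocal term $B(g_k,\xi)$ therefore disappears:
\begin{equation}\label{local}
L_k\xi=-k\cdot\nabla(e_k\xi)\qquad\text{for }\xi\in PC_c^\infty(D).
\end{equation}
Since $e_k\Theta(\nabla)=\Theta(\nabla-k)e_k$, this gives
\begin{equation}\label{shift}
L_k\Theta(\nabla)(e_{-k}\psi)=-\Theta_k(\nabla)\psi\qquad\text{for }\psi\in C_c^\infty(D).
\end{equation}
For $l=\pm l_j$ the polynomial $\Theta_l$ is divisible by $P$. So $L_l$ maps $\Theta C_c^\infty(D)$ into $PC_c^\infty(D)$, and \eqref{local} can be used a second time. With $X=l\cdot\nabla$ we obtain
\begin{equation}\label{pair}
L_{-l}\Delta^aL_l\xi=-X(X+\gamma)(\Delta+2X+\gamma)^a\xi\qquad\text{for }\xi\in\Theta C_c^\infty(D),\ a\ge0.
\end{equation}
The right-hand side lies again in $\Theta C_c^\infty(D)$.

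For $b\in\mathcal B$, $k_1,\dots,k_d\in\cK$ and integers $a_0,\dots,a_{d-1}\ge0$, put
\[
\xi_0=b,\qquad\xi_i=L_{k_i}\Delta^{a_{i-1}}\xi_{i-1}\quad(1\le i\le d).
\]
We call $(b;k_1,\dots,k_d)$ a \emph{chain} if $0\le d\le2N+1$ and $\xi_i\in PC_c^\infty(D)$ for all $i<d$ and all choices of the exponents. We then call $\xi_d$ a \emph{word} of degree $a_0+\dots+a_{d-1}$. The point of the next lemma is that $d$ stays bounded, however large $\alpha$ is.

\begin{lemma}\label{words}
Every $\partial^\alpha p_i$ is a linear combination of words of degree at most $|\alpha|+C$, with coefficients whose absolute values sum to at most $C^{|\alpha|+1}$.
\end{lemma}

\begin{proof}
Let $l=l_j$ and $X=l\cdot\nabla$. Expand $(2X)^n=((\Delta+2X+\gamma)-(\Delta+\gamma))^n$ and use \eqref{pair}. On $\Theta C_c^\infty(D)$, this writes $(X+\gamma)X^{n+1}$ as a combination of the operators $L_{-l}\Delta^aL_l\Delta^{a'}$ with $a+a'\le n$. Replacing $l$ by $-l$ does the same for $(X-\gamma)X^{n+1}$. The difference is $2\gamma X^{n+1}$.

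Composing over $j=1,\dots,N$, we express $\partial^\alpha\Theta(\nabla)(e_{-k}p_i)$ through words with $d\le2N$, all lying in $\Theta C_c^\infty(D)$. For $k=0$ this gives the derivatives of $\Theta(\nabla)p_i$. For $k\in\cK$, one more application of $L_k$ gives $-(\nabla-k)^\alpha\Theta_k(\nabla)p_i$ by \eqref{shift}, and hence the derivatives of $\Theta_k(\nabla)p_i$. By Lemma \ref{ideal} we obtain all derivatives of $\pi(\partial_j)p_i$.

Finally, divide $z^\alpha$ successively by $\pi(z_1),\dots,\pi(z_N)$. The remainder, applied to $p_i$, is a combination of elements of $\mathcal B$, which are words with $d=0$. Each of these finitely many operations raises the degree by at most $C$ and multiplies the sum of the coefficients by at most $C^{|\alpha|+1}$.
\end{proof}

\section{Approximate controllability in short time}

For $u_0,u_1\in L^q(\Omega)$, write $u_0\goes u_1$ if for every $\varepsilon>0$ there are $t\in(0,\varepsilon]$ and $f\in L^\infty(0,t;E)$ such that the solution of \eqref{ks} exists on $[0,t]$ and $|u(t)-u_1|_q<\varepsilon$. By continuous dependence, this relation is transitive and $f$ may be taken in $C_c^\infty((0,t);E)$. For fixed $u_0$, the set of such $u_1$ is closed.

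\begin{theorem}\label{approx}
We have $u_0\goes u_1$ for all $u_0,u_1\in L^q(\Omega)$.
\end{theorem}

We first identify two elementary motions.

\begin{lemma}\label{moves}
For $u_0\in L^q(\Omega)$, $b\in E$, $g\in\mathcal G$ and $t\in\R$, we have $u_0\goes u_0+b$ and $u_0\goes e^{tL_g}u_0$.
\end{lemma}

\begin{proof}
Take $f=b/\varepsilon$ on $(0,\varepsilon)$. Its norm in $L^1(0,\varepsilon;L^q)$ does not depend on $\varepsilon$. So for small $\varepsilon$ the solution exists and is uniformly bounded in $L^q$, and the nonlinear term in Duhamel's formula is $O(\sqrt\varepsilon)$. Hence $u(\varepsilon)\to u_0+b$.

For the second claim we may assume $t>0$, replacing $g$ by $-g$ otherwise. Start from $u_0+g/\varepsilon$ and use the control $-\Delta g/\varepsilon-B(g,g)/\varepsilon^2\in E$. Then $W(s)=u(\varepsilon s)-g/\varepsilon$ solves
\[
\partial_sW=L_gW+\varepsilon\Delta W+\varepsilon B(W,W),\qquad\partial_\nu W=0,\qquad W(0)=u_0.
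\]
Let $W_0\in C_c^\infty(\Omega)$, $\widetilde W(s)=e^{sL_g}W_0$ and $y=W-\widetilde W$. Since $\widetilde W$ has compact support, $\partial_\nu y=0$. Multiply the equation for $y$ by $|y|^{q-2}y$ and integrate. By \eqref{split}, the term containing $L_g$ is at most $C|y|_q^q$. The nonlinear term is at most
\[
\varepsilon(q-1)\int_\Omega|y|^{q-2}|\nabla y|^2dx+C\varepsilon|W|_q^4|y|_q^{q-2},
\]
and the first summand is absorbed by the diffusion. For $\varepsilon\le1$ it follows that
\[
\frac d{ds}|y|_q^2\le C|y|_q^2+C\varepsilon\big(|\Delta\widetilde W|_q^2+|W|_q^4\big),
\]
with $C$ independent of $W_0$ and $\varepsilon$. As long as $|y|_q\le1$ and $s\le t$, we get
\[
|y(s)|_q^2\le e^{Ct}\big(|u_0-W_0|_q^2+\varepsilon C(W_0,t)\big).
\]
Choose $W_0$ close to $u_0$ and then $\varepsilon$ small. We see that $W$ exists on $[0,t]$ and that $W(t)\to e^{tL_g}u_0$ as $\varepsilon\to0$. This motion takes time $\varepsilon t$, and the first claim lets us add $g/\varepsilon$ before it and subtract $g/\varepsilon$ after it.
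\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{approx}}]
Let $\cS$ be the closed linear span in $L^q(\Omega)$ of all $Ub$, where $b\in E$ and $U$ is a finite product of operators $e^{tL_g}$ with $g\in\mathcal G$, $t\in\R$. These operators preserve $\cS$. By Lemma \ref{moves},
\[
u_0\goes U^{-1}u_0\goes U^{-1}u_0+b\goes u_0+Ub .
\]
So $u_0\goes u_0+\xi$ for all $\xi\in\cS$, and it remains to prove $\cS=L^q(\Omega)$.

\smallskip
\emph{Step 1: translations.} For $l=\pm l_j$ put $U_s=e^{-sL_{-l}}e^{-sL_l}e^{sL_{-l}}e^{sL_l}$. We claim that
\begin{equation}\label{loop}
\|U_s\|_{L^q\to L^q}\le1+Cs^2\qquad(|s|\le1).
\end{equation}
Let $\Lambda$ be either of the two transport parts in \eqref{split} for $g_{\pm l}$, and $R$ either of the two remainders. The product $\Lambda R$ is bounded on $L^q$ because $R$ gains one derivative. The product $R\Lambda$ is bounded by the interior $L^q$ estimate for $\nabla K\nabla\cdot$, since all coefficients have compact support. Thus $e^{s\Lambda}R$ and $Re^{s\Lambda}$ equal $R+O(s)$ in operator norm, and Duhamel's formula gives $e^{s(\Lambda+R)}=e^{s\Lambda}+sR+O(s^2)$.

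In the product $U_s$ the terms $\pm sR$ cancel. So $U_s=U_s^0+O(s^2)$, where $U_s^0$ is the same product formed with the transport parts. Now $U_s^0y=M_s\,(y\circ\Psi_s)$ with $M_s,\Psi_s$ smooth in $(s,x)$. Moreover $U_0^0$ is the identity and $\partial_sU_s^0|_{s=0}=0$. Hence $M_s$ and $\det\nabla\Psi_s$ are $1+O(s^2)$, which proves \eqref{loop}.

For $\xi\in\Theta C_c^\infty(D)$, formula \eqref{pair} gives $(L_{-l}L_l-L_lL_{-l})\xi=-2\gamma\,l\cdot\nabla\xi$. By Taylor's formula,
\[
\big|U_s\xi-\xi(\cdot-2\gamma s^2l)\big|_q\le C|s|^3\|\xi\|_{W^{3,q}}.
\]
Let $\mathsf d(t)=\operatorname{dist}(\xi(\cdot-tl),\cS)$. As long as the translates stay in $\Theta C_c^\infty(D)$, this estimate and \eqref{loop} give $\mathsf d(t+t')\le(1+Ct')\mathsf d(t)+C(t')^{3/2}$ for small $t'>0$. Letting the step $t'$ tend to zero, we find that $\mathsf d(0)=0$ implies $\mathsf d(t)=0$. Applying this along each coordinate axis in turn,
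\[
\Theta(\nabla)p_i(\cdot-x)\in\cS\qquad(x\in D_\rho,\ i=1,2).
\]

\emph{Step 2: functions supported in $D_\rho$.} Let $\psi\in C_c^\infty(D_\rho)$. By Step 1, $\cS$ contains $\Theta(\nabla)(p_1*R_n(\Delta)\psi+p_2*\psi)$. By Lemma \ref{param}, it contains the limit $\Theta(\nabla)\psi$. Differentiating $e^{tL_k}\xi$ at $t=0$ shows that $L_k\xi\in\cS$ for smooth $\xi\in\cS$. So \eqref{shift} and Lemma \ref{ideal} give $\pi(\partial_j)\psi\in\cS$ for all $j$. Since $\mathcal B\subset\cS$, polynomial division also gives $\partial^\alpha p_i\in\cS$ for all $\alpha$.

Let $\varphi\in L^{q/(q-1)}(\Omega)$ annihilate $\cS$. In $D_\rho$ it solves $\pi(-\partial_j)\varphi=0$ for every $j$, so it agrees there with an exponential polynomial $\widetilde\varphi$. All derivatives of the entire function $p_i*\widetilde\varphi$ vanish at $0$, hence $p_i*\widetilde\varphi=0$. Lemma \ref{param} gives $\widetilde\varphi=0$. By the Hahn-Banach theorem, $L^q(D_\rho)\subset\cS$.

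\smallskip
\emph{Step 3: the whole domain.} Let $V=Kp_1$, which is positive in $\Omega$, and let $\Phi_t$ be the flow of $\nabla V$. Write $L_{p_1}=\mathcal T+B(p_1,\cdot)$, where $\mathcal Ty=-\nabla\cdot(y\nabla V)$. The operator $B(p_1,\cdot)$ is bounded from $L^q(\Omega)$ to $L^q(D_\rho)\subset\cS$. Hence, for $\xi\in\cS$,
\[
e^{t\mathcal T}\xi=e^{tL_{p_1}}\xi-\int_0^te^{(t-s)L_{p_1}}B(p_1,e^{s\mathcal T}\xi)\,ds\in\cS .
\]
So $\cS$ contains $L^q(\Phi_t(D_\rho))$ for every $t\in\R$. The set $\mathcal Z=\Omega\setminus\bigcup_t\Phi_t(D_\rho)$ is invariant under the flow, and $\Delta V=\gamma V>0$ on it. Thus $\Phi_1$ maps $\mathcal Z$ onto itself with Jacobian greater than $1$, and $\mathcal Z$ has measure zero. Therefore $\cS=L^q(\Omega)$.
\end{proof}

\section{Controllability of a linear parabolic equation}

Fix a smooth steady state $u_*$ whose four functions \eqref{four} belong to $E$. We linearize at the modified state
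\[
\bar u=u_*-g_*,\qquad\bar v=K\bar u=(1-\zeta_1)Ku_*,
\]
which vanishes in $D_{4\rho}$ together with its signal $\bar v$. Let $A=\Delta+L_{\bar u}$, with the Neumann condition. As in \eqref{local}, $L_{\bar u}$ annihilates $PC_c^\infty(D_{4\rho})$. In particular,
\begin{equation}\label{Aloc}
L_{\bar u}g_k=0\quad(k\in\cK),\qquad A^n\xi=\Delta^n\xi\quad(\xi\in PC_c^\infty(D),\ n\ge0).
\end{equation}
Being a lower order perturbation of $\Delta$, the operator $A$ generates an analytic semigroup on $L^2(\Omega)$. By Duhamel's formula, this semigroup satisfies \eqref{heat} for finite exponents. For $0<t\le1$ we thus have, in operator norm on $L^2$,
\begin{equation}\label{semi}
\|A^ne^{tA}\|\le C^{n+1}n!\,t^{-n},\qquad\|e^{tA}L_k\|\le Ct^{-1/2}.
\end{equation}

From now on $\lambda$ is a sufficiently large parameter. Constants may depend on $u_*$ but not on $\lambda$. Put
\[
\tau=\lambda^{-0.1},\quad\ell=e^{-\lambda^{0.1}},\quad w=e^{-\lambda^{0.7}},\quad r=e^{-\lambda^{0.8}},\quad\kappa=r^{2N+2},\quad\varepsilon=e^{-\lambda\tau}=e^{-\lambda^{0.9}}.
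\]
Each of $\ell,w,r,\varepsilon$ is eventually smaller than any fixed power of the preceding one. We consider
\begin{equation}\label{lin}
\partial_ty=Ay+L_{Z(t)}y+F,\qquad y(0)=y_0.
\end{equation}

\begin{theorem}\label{thlin}
For large $\lambda$ there is $Z\in C_c^\infty((0,\tau);E)$, equal at each time to a multiple of a single $g_k$, with the following property. For every $y_0\in L^2(\Omega)$ there is $F\in C_c^\infty((0,\tau);E)$ such that the solution of \eqref{lin}, with $Z$ and $F$ extended by zero, satisfies $|y(2\tau)|_2\le C\varepsilon|y_0|_2$. Moreover, for all $n\ge0$,
\begin{equation}\label{cost}
\|Z\|_{C^n}\le C_nw^{-n-1}r,\qquad\|F\|_{C^n}\le C_nw^{-n-1}\kappa^{-1}|y_0|_2 .
\end{equation}
\end{theorem}

The proof is by duality. The adjoint state $\phi(t)=e^{tA^*}\phi_0$ solves
\begin{equation}\label{adj}
\partial_t\phi=\Delta\phi+\nabla\bar v\cdot\nabla\phi+\theta,\qquad P\theta=-\nabla\cdot(\bar u\nabla\phi),\qquad\partial_\nu\phi=\partial_\nu\theta=0.
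\end{equation}
We use the Carleman inequality of \cite[Theorem 1]{FGGP}, with its second large parameter fixed.

\begin{lemma}\label{carl}
Let $O\subset\Omega$ be nonempty and open. There are a positive function $\beta\in C^2(\overline\Omega)$ and constants $C_0,C$ with the following property. Let $0<\sigma\le1$, $s\ge C_0\sigma$ and $\mu(t)=s/(t(\sigma-t))$. Every weak solution in $\Omega\times(0,\sigma)$, with $L^2$ data, of $\partial_t\phi-\Delta\phi=f_1+\nabla\cdot f_2$, $(\nabla\phi+f_2)\cdot\nu=0$, satisfies
\[
\iint(\mu|\nabla\phi|^2+\mu^3\phi^2)e^{-2\mu\beta}\le C\iint(f_1^2+\mu^2|f_2|^2)e^{-2\mu\beta}+C\int_0^\sigma\!\!\int_O\mu^3\phi^2e^{-2\mu\beta}.
\]
\end{lemma}

\begin{proposition}\label{obs}
For every nonempty open $O\subset\Omega$ there is $C$ such that the solutions of \eqref{adj} satisfy
\[
|\phi(\sigma)|_2^2\le e^{C/\sigma}\int_0^\sigma\!\!\int_O(\phi^2+\theta^2)\,dxdt\qquad(0<\sigma\le1).
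\]
\end{proposition}

\begin{proof}
Freeze the time and apply Lemma \ref{carl}, with $\sigma=1$, to the stationary function $\theta$, with $f_1=-\gamma\theta$ and $f_2=-\bar u\nabla\phi$. By Laplace's method, $\int_0^1\mu^ne^{-2\mu\beta}dt$ is comparable to $s^{n-1/2}e^{-8s\beta}$, uniformly in $x$. After absorbing $f_1$ we obtain, for every large \emph{constant} $\mu$,
\[
\int_\Omega\theta^2e^{-2\mu\beta}dx\le\frac C\mu\int_\Omega|\nabla\phi|^2e^{-2\mu\beta}dx+C\int_O\theta^2dx.
\]
Now apply Lemma \ref{carl} to $\phi$, with $f_1=\nabla\bar v\cdot\nabla\phi+\theta$ and $s=C_1\sigma$, so that $\mu(t)\ge4C_1$. Use the last inequality at each time with $\mu=\mu(t)$. For large $C_1$ the gradient terms are absorbed, leaving
\[
\iint\mu^3\phi^2e^{-2\mu\beta}\le C\int_0^\sigma\!\!\int_O(\phi^2+\theta^2).
\]
On $(\sigma/4,3\sigma/4)$ the weight $\mu$ is comparable to $1/\sigma$, and $|\phi(\sigma)|_2\le C|\phi(t)|_2$. The claim follows.
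\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{hyp}
\phi(t)=e^{tA^*}\phi_0,\qquad|\phi(\tau)|_2=1,\qquad|\phi_0|_2\le\varepsilon^{-1},\qquad\tau\le t_*\le\tau+\lambda^{-1}.
\end{equation}

\begin{lemma}\label{jets}
Let $\sigma=\lambda^{-1/2}$. Then
\begin{equation}\label{time}
|\partial_t^a\phi(t)|_2\le e^{C\sqrt\lambda}a!\,(C/\sigma)^a\qquad(a\ge0,\ |t-t_*|\le\sigma).
\end{equation}
Moreover, $|\langle\partial_t^a\phi(t_*),\partial^\alpha p_i\rangle|\ge e^{-C\sqrt\lambda}$ for some $i\in\{1,2\}$ and some $a,\alpha$ with $a+|\alpha|\le C\sqrt\lambda$.
\end{lemma}

\begin{proof}
We first use the Dirichlet quotient $\cN=|\nabla\phi|_2^2/|\phi|_2^2$, as in \cite{BT}. Write $\partial_t\phi=\Delta\phi+f_1$, where $|f_1|_2\le C|\nabla\phi|_2$. Then
\[
\tfrac12|\phi|_2^2\,\cN'=-|\Delta\phi+\cN\phi|_2^2-\langle f_1,\Delta\phi+\cN\phi\rangle\le\tfrac14|f_1|_2^2,\qquad(\log|\phi|_2)'=-\cN+O(\sqrt\cN).
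\]
The first relation gives $\cN'\le C\cN$. The second, with \eqref{hyp}, gives $\int_0^\tau\cN\,dt\le2\lambda\tau+C$. Hence $\cN\le C\lambda$ on $[\tau/2,1]$, and
\begin{equation}\label{twoside}
e^{-C\sqrt\lambda}\le|\phi(t)|_2\le e^{C\sqrt\lambda}\qquad(|t-t_*|\le2\sigma).
\end{equation}
Together with \eqref{semi}, this proves \eqref{time}.

In $D$ we have $\theta=\partial_t\phi-\Delta\phi$ and $P\theta=0$, so $P\phi$ solves the heat equation there. Fix $a$ and $t$ with $|t-t_*|\le\sigma$. By \eqref{time}, the function
\[
\Psi(x,x')=\sum_{n\ge0}\frac{(-1)^n(x')^{2n}}{(2n)!}\partial_t^{n+a}\phi(x,t)
\]
has norm at most $e^{C\sqrt\lambda}a!(C/\sigma)^a$ in $L^2(D\times(-1,1))$, and $(\gamma-\Delta_x)\Psi$ is harmonic in $(x,x')$. Interior estimates for harmonic functions give Cauchy bounds for $P\partial_t^a\phi(\cdot,t)$. Interior analytic regularity for $P$ then gives
\[
|\partial_t^a\partial^\alpha\phi(x,t)|\le e^{C\sqrt\lambda}C^{a+|\alpha|}\sigma^{-a}a!\,\alpha!\qquad(x\in D_{2\rho},\ |t-t_*|\le\sigma).
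\]
Consequently the functions $\phi_i(x,s)=(p_i*\phi(t_*+\sigma s))(x)$ extend holomorphically to a polydisc in $\mathbb C^{N+1}$ centered at $0$, where they are bounded by $e^{C\sqrt\lambda}$. Its radius $4c_0$ is small and independent of $\lambda$.

Let $M_n$ be the largest of the numbers $|\langle\partial_t^a\phi(t_*),\partial^\alpha p_i\rangle|$ with $a+|\alpha|\le n$. It bounds the derivatives of $\phi_i$ at $0$ up to order $n$. By Taylor's formula,
\[
|\phi_i|\le CM_n+2^{-n}e^{C\sqrt\lambda}\quad\text{on the polydisc of radius }2c_0 .
\]
By Lemma \ref{param}, $\phi(x,t_*+\sigma s)=\lim_{j\to\infty}R_j(\Delta)\phi_1+\phi_2$ for $x\in D_\rho$. The coefficient bound in that lemma and Cauchy's estimates now yield
\[
|\phi|+|\theta|\le C\sigma^{-1}\big(M_n+2^{-n}e^{C\sqrt\lambda}\big)\quad\text{on }D_{c_0}\times(t_*,t_*+c_0\sigma).
\]
Proposition \ref{obs} on this cylinder and \eqref{twoside} give $1\le e^{C\sqrt\lambda}(M_n+2^{-n})$, with $C$ independent of $n$. Take for $n$ the integer part of a large multiple of $\sqrt\lambda$.
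\end{proof}

To a chain $(b;k_1,\dots,k_d)$ we associate
\[
\Xi(s)=e^{s_dA}L_{k_d}\,e^{s_{d-1}A}\cdots L_{k_1}e^{s_0A}b,\qquad s=(s_0,\dots,s_d).
\]

\begin{lemma}\label{kernel}
There are a chain and $s\in[\ell,2\ell]^{d+1}$ such that $|\langle\phi(t_*),\Xi(s)\rangle|\ge\eta:=e^{-C\lambda^{0.6}}$.
\end{lemma}

\begin{proof}
For a chain and $a=(a_0,\dots,a_d)$, let $H_a=\langle\partial_t^{a_d}\phi(t_*),\xi_d\rangle$, where $\xi_d$ is the word with exponents $a_0,\dots,a_{d-1}$. By Lemmas \ref{words} and \ref{jets}, there are a chain, an index $a^0$ and an integer $n_0\in[\sqrt\lambda,C\sqrt\lambda]$ such that $|a^0|\le n_0$ and $|H_{a^0}|\ge e^{-n_0}$. Put $n=4n_0$ and
\[
H(s)=\sum_{a_0,\dots,a_d<n}H_a\frac{s^a}{a!}.
\]

We compare $H$ with $\langle\phi(t_*),\Xi\rangle$ on $[\ell,2\ell]^{d+1}$. Replace $e^{s_0A},\dots,e^{s_{d-1}A}$, in this order, by their Taylor polynomials of degree $n-1$. By the definition of a chain and \eqref{Aloc}, at each step the semigroup acts on some $\xi\in PC_c^\infty(D)$. The remainder is therefore at most $C(2\ell)^n|\Delta^n\xi|_2$ in $L^2$.

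By \eqref{local}, $\Delta^n\xi$ arises from $p_1$ or $p_2$ through at most $Cn$ differentiations and a bounded number of multiplications by fixed exponentials. So $|\Delta^n\xi|_2\le n^{Cn}$ by \eqref{gev}. The factors to the left of the remainder have total norm at most $C\ell^{-d/2}$, by \eqref{semi}. Finally, move $e^{s_dA}$ to the other side of the product and expand $\phi(t_*+s_d)$ using \eqref{time}. Altogether,
\[
|\langle\phi(t_*),\Xi(s)\rangle-H(s)|\le n^{Cn}\ell^{\,n-d/2}\le\ell^{3n_0},
\]
because $1/\ell$ exceeds every fixed power of $n$.

On the other hand, apply in each variable Chebyshev's growth bound, to pass from $[\ell,2\ell]$ to $[0,2\ell]$, and then Markov's inequality. This gives
\[
e^{-n_0}\le|\partial^{a^0}H(0)|\le C^n(n^2/\ell)^{n_0}\max_{[\ell,2\ell]^{d+1}}|H|.
\]
So the maximum is at least $\ell^{2n_0}$, and $\ell^{2n_0}-\ell^{3n_0}\ge e^{-C\lambda^{0.6}}$.
\end{proof}

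We now realize $\Xi(s)$ by short pulses. Fix $0\le\vartheta\in C_c^\infty(-1,1)$ with integral $1$, and put $\vartheta_w(t)=\vartheta(t/w)/w$ and $\ell_*=(4N+5)\ell$. An \emph{experiment} consists of a chain, a point $s\in[\ell,2\ell]^{d+1}$ and a vector $\iota\in\{0,1\}^d$. With $t_i=\ell_*-(s_i+\dots+s_d)$, it defines
\begin{equation}\label{pulses}
Z(t)=r\sum_{i=1}^d\iota_i\,\vartheta_w(t-t_i)\,g_{k_i},\qquad F(t)=\vartheta_w(t-t_0)\,b.
\end{equation}
These pulses have disjoint supports in $(0,\ell_*)$. The \emph{output} of the experiment is $Y=y(\ell_*)$, where $y$ solves \eqref{lin} with $y_0=0$.

\begin{lemma}\label{exper}
All outputs satisfy $|Y|_2\le C$. If $|\psi-\phi(t_*)|_2\le w$, then some experiment satisfies $|\langle\psi,Y\rangle|\ge\kappa$.
\end{lemma}

\begin{proof}
Iterate Duhamel's formula with respect to $L_Z$. This gives $Y=\sum_{n\ge0}Y^{(n)}$, where $Y^{(n)}$ is a homogeneous polynomial of degree $n$ in $\iota$ and $|Y^{(n)}|_2\le C(Cr/w)^n$ by \eqref{semi}. The first claim follows.

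Take the chain and the point $s$ from Lemma \ref{kernel}. An alternating sum over $\iota$ removes every monomial that omits one of the $\iota_i$. Hence
\[
\sum_{\iota\in\{0,1\}^d}(-1)^{d-|\iota|}Y(\iota)=r^d\,\widetilde\Xi+O\big((r/w)^{d+1}\big)\quad\text{in }L^2,
\]
where, because the pulses are ordered in time,
\[
\widetilde\Xi=\int\Xi(t_1'-t_0',\dots,t_d'-t_{d-1}',\ell_*-t_d')\prod_{i=0}^d\vartheta_w(t_i'-t_i)\,dt' .
\]
By \eqref{semi}, $\Xi$ and its first derivatives are $O(\ell^{-N-2})$ in $L^2$ on $[\ell/2,3\ell]^{d+1}$. Since $|\psi|_2\le C$, we get $|\langle\psi,\widetilde\Xi\rangle|\ge\eta-Cw\ell^{-N-2}\ge\eta/2$. So for some $\iota$,
\[
|\langle\psi,Y(\iota)\rangle|\ge2^{-d}r^d\big(\eta/2-Crw^{-d-1}\big)\ge r^{d+1}\ge\kappa.\qedhere
\]
\end{proof}

Lemma \ref{exper} provides an experiment for each adjoint state, whereas we need one function $Z$ that serves for all of them. This is a quantitative form of the problem of universal inputs \cite{Sus}. We solve it with a determinant argument familiar from the theory of linear bandits \cite{APS}.

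\begin{proof}[\textbf{Proof of Theorem \ref{thlin}}]
Let $J=\lceil\lambda^{N+2}\rceil$, so that $J\ell_*\le1/\lambda$. We place experiments one after another in the intervals $I_j=[\tau-j\ell_*,\tau-(j-1)\ell_*]$, $j\le J$, going backward in time.

Suppose that experiments with outputs $Y_1,\dots,Y_j$ have been placed in $I_1,\dots,I_j$. Let $U_j$ be the propagator of $\partial_ty=Ay+L_Zy$ from time $\tau-j\ell_*$ to time $\tau$, with $U_0=I$. By Duhamel's formula,
\begin{equation}\label{interf}
\|U_j-e^{j\ell_*A}\|\le Cr/w\le w .
\end{equation}
Put
\[
y_i=e^{\tau A}U_{i-1}Y_i\quad(1\le i\le j),\qquad\Gamma_j=I+(\kappa\varepsilon)^{-2}\sum_{i=1}^jy_i\otimes y_i .
\]
Later choices do not change these objects. Each $\Gamma_j$ is a finite rank perturbation of the identity on $L^2(\Omega)$, so it has a determinant. We stop as soon as
\begin{equation}\label{stop}
|e^{\tau A^*}\phi_0|_2^2\le\varepsilon^2\langle\Gamma_j\phi_0,\phi_0\rangle=\varepsilon^2|\phi_0|_2^2+\kappa^{-2}\sum_{i=1}^j\langle\phi_0,y_i\rangle^2\quad\text{for all }\phi_0\in L^2(\Omega).
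\end{equation}

\emph{Each new experiment doubles the determinant.} If \eqref{stop} fails, there is $\phi_0$ with $|\phi(\tau)|_2=1$ and $\langle\Gamma_j\phi_0,\phi_0\rangle<\varepsilon^{-2}$. Then \eqref{hyp} holds with $t_*=\tau+j\ell_*$. By \eqref{interf}, Lemma \ref{exper} applies to $\psi=U_j^*\phi(\tau)$. Place the resulting experiment in $I_{j+1}$. Then $|\langle\phi_0,y_{j+1}\rangle|\ge\kappa$, and the Cauchy-Schwarz inequality gives
\[
\frac{\det\Gamma_{j+1}}{\det\Gamma_j}=1+\frac{\langle\Gamma_j^{-1}y_{j+1},y_{j+1}\rangle}{(\kappa\varepsilon)^2}\ge1+\frac{\langle\phi_0,y_{j+1}\rangle^2}{(\kappa\varepsilon)^2\langle\Gamma_j\phi_0,\phi_0\rangle}\ge2.
\]

\emph{The process stops before step $J$.} Fix a resolvent $\mathcal R=(\mu_0-A)^{-1}$ and project it on the Neumann eigenfunctions with eigenvalues at most $\lambda^2$. By Weyl's law, this approximates $\mathcal R$ within $C\lambda^{-2}$ by an operator of rank at most $C\lambda^N$. For $n=\lceil\lambda\rceil$, the power $\mathcal R^n$ is therefore within $(C\lambda^{-2})^n$ of an operator of rank at most $C\lambda^{N+1}$.

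Now write $e^{\tau A}=\mathcal R^n(\mu_0-A)^ne^{\tau A}$ and use $\|(\mu_0-A)^ne^{\tau A}\|\le(Cn/\tau)^n$. We find a subspace of dimension at most $C\lambda^{N+1}$ from which every $y_i$ has distance at most $(C\lambda^{-0.9})^n\le e^{-\lambda}$. If step $J$ were reached, all eigenvalues of $\Gamma_J-I$ would be at most $CJ(\kappa\varepsilon)^{-2}\le e^{C\lambda^{0.9}}$. Apart from the $C\lambda^{N+1}$ largest, they would sum to at most $Je^{-2\lambda}(\kappa\varepsilon)^{-2}\le1$. Hence
\[
2^J\le\det\Gamma_J\le e^{C\lambda^{N+1.9}},
\]
which is false for large $\lambda$. So \eqref{stop} holds for some $j<J$. We set $Z=0$ outside $I_1\cup\dots\cup I_j$.

\emph{The control.} Let $Y$ be the value at time $\tau$ of the solution of \eqref{lin} with $F=0$, so that $|Y|_2\le C|y_0|_2$. By \eqref{stop} and the Hahn-Banach theorem,
\[
e^{\tau A}Y=\varepsilon\xi+\kappa^{-1}\sum_{i=1}^jc_iy_i\qquad\text{with}\quad|\xi|_2^2+\sum_ic_i^2\le|Y|_2^2 .
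\]
On $I_i$, let $F$ be $-c_i/\kappa$ times the source pulse of the $i$th experiment. Then $y(2\tau)=\varepsilon\xi$. The bounds \eqref{cost} follow from \eqref{pulses}.
\end{proof}

\section{Proof of Theorem \ref{main}}

Let $u_*$ be as in Section 5. For any smooth real function $a(t)$, the function $u=u_*-a(t)g_*$ solves \eqref{ks} with the control
\begin{equation}\label{path}
f_a=-a'g_*+a\Delta g_*+aL_{u_*}g_*-a^2B(g_*,g_*)\in E.
\end{equation}
In particular, $\bar u$ is an equilibrium for the constant control $\bar f$ obtained from $a\equiv1$.

\begin{proposition}\label{loc}
For every $T>0$ there is a neighborhood of $\bar u$ in $L^q(\Omega)$ from which \eqref{ks} can be steered exactly to $\bar u$ at time $T$, by a control with $f-\bar f\in C_c^\infty((0,T);E)$.
\end{proposition}

\begin{proof}
Let $\lambda$ be large, and suppose that $y_0=u_0-\bar u$ satisfies $|y_0|_q\le e^{-\lambda^{0.85}}$. Take $Z,F,y$ from Theorem \ref{thlin}, and on $[0,3\tau]$ use the control
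\[
f=\bar f+\partial_tZ-\Delta Z-B(Z,Z)+F .
\]
It takes values in $E$, because $Z(t)$ is always a multiple of a single $g_k$. Since $L_{\bar u}Z=0$ by \eqref{Aloc}, the function $\widetilde y=u-\bar u-Z$ solves
\[
\partial_t\widetilde y=A\widetilde y+L_Z\widetilde y+F+B(\widetilde y,\widetilde y),\qquad\widetilde y(0)=y_0.
\]
By \eqref{cost}, $Z$ is uniformly small and $\sup_t|y(t)|_q\le M:=e^{C\lambda^{0.8}-\lambda^{0.85}}$. By \eqref{heat} and the contraction principle, $\widetilde y$ exists on $[0,3\tau]$ and $\sup_t|\widetilde y-y|_q\le CM^2$. Smoothing on $[2\tau,3\tau]$ gives $|y(3\tau)|_q\le C\tau^{-N/4}\varepsilon$. As $2^{0.85}<2$, for large $\lambda$ we obtain
\[
|u(3\tau)-\bar u|_q\le C\tau^{-N/4}e^{-\lambda^{0.9}}+Ce^{C\lambda^{0.8}-2\lambda^{0.85}}\le e^{-(2\lambda)^{0.85}} .
\]
During this step, \eqref{cost} also gives
\begin{equation}\label{flat}
\sup_t|u(t)-\bar u|_q+\|f-\bar f\|_{C^n}\le C_ne^{-\lambda^{0.8}/2}\qquad\text{for every }n .
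\end{equation}

We may therefore repeat the step with $\lambda=2^j\lambda_0$, $j=0,1,2,\dots$. The total duration $T_*=3\sum_j(2^j\lambda_0)^{-0.1}$ is less than $T$ if $\lambda_0$ is large. By \eqref{flat}, as $t\uparrow T_*$ the state tends to $\bar u$ and $f-\bar f$ tends to zero with all its derivatives. Set $u=\bar u$ and $f=\bar f$ on $[T_*,T]$.
\end{proof}

We can now prove (i) and (iii). Let $u_*$ be the target, and proceed in four stages, each lasting at most $T/5$.
\begin{enumerate}
\item By Theorem \ref{approx}, bring $u_0$ close to $u_*$ in $L^q$, with a smooth control compactly supported in time.
\item Apply the control \eqref{path} with a fixed function $a$ that passes from $0$ to $1$ and is constant near both ends. If the first stage is accurate enough, continuous dependence puts the state in the neighborhood given by Proposition \ref{loc} for the time $T/5$.
\item Reach $\bar u$ exactly, by Proposition \ref{loc}.
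\item Apply \eqref{path} with $a$ passing from $1$ to $0$, again constant near both ends. This leads exactly to $u_*$.
\end{enumerate}
Afterwards the state stays at $u_*$ with zero control. The resulting control belongs to $C_c^\infty((0,T);E)$. By Section 2, the solution is bounded and satisfies Definition \ref{def}.

For (ii), density and H\"older's inequality allow us to assume $q>\max\{N,2\}$. By Theorem \ref{approx}, a smooth compactly supported control leads from $0$ to within the prescribed distance of $u_1$ in some time $t_1\le T/2$. Use (i) to reach $0$ at time $T/2$, remain there until $T-t_1$, and then apply this control. Theorem \ref{main} is proved. \hfill$\Box$

\end{document}
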